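\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\EE{\mathbb{E}}
\def\vt{\vartheta}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cov}{Cov}

\title[Jump-driven moving averages from pairs of observations]{Identification and ergodic estimators of jump-driven moving averages with analytic kernels from pairs of observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{L\'evy-driven moving average, Ornstein-Uhlenbeck process, CARMA process, discrete time observation, source separation, global uniqueness, ergodic estimators.}

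\begin{document}

\begin{abstract}
We study a scalar stationary process $X$ which is the sum of a Gaussian process and finitely many causal moving averages, driven by independent pure jump L\'evy processes of finite variance. The number of sources, their kernels and their L\'evy measures are unknown. The kernels are arbitrary real analytic, square integrable functions that vanish at infinity and behave like a power at the origin. We give an explicit condition on the time step $h$, which each such model satisfies for all but countably many $h$. Among the models satisfying it, the single bivariate law of $(X_0,X_h)$ determines the number of sources and, up to order and scale, every kernel and every L\'evy measure. Among models with CARMA kernels it suffices that no two exponents of the same kernel differ by a multiple of $2\pi i/h$. When the Gaussian part is constant we deduce strongly consistent ergodic estimators on compact families of such models. For analytic $D$-parameter families with double exponential jumps and exponentially bounded kernels, almost every choice of $2D+1$ frequencies identifies the parameter globally, and the estimators are asymptotically normal outside a null set of parameters.
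\end{abstract}

\maketitle

\section{Introduction}

Consider a probability space $(\Omega,\mathcal F,\mathbb P)$ carrying independent two-sided L\'evy processes $Z^1,\dots,Z^m$ and a stationary Gaussian process $G$, possibly constant, which is independent of them. Each $Z^l$ is centered, has no Brownian part, and has a L\'evy measure $\nu_l$ with $0<\int y^2\nu_l(dy)<\infty$. We are interested in the real valued process
\begin{equation}\label{model}
X_t=G_t+\sum_{l=1}^m\int_{-\infty}^t f_l(t-s)\,dZ^l_s ,
\end{equation}
observed at the instants $t_j=jh$, where $h>0$ is fixed. The term $G$ absorbs the mean, Brownian parts of the drivers and Gaussian measurement errors.

Hu and Sharma \cite{HS} studied the case of one source with kernel $e^{-\theta s}$ and double exponential jumps. They noticed that the invariant law does not separate the parameters, and they turned to the law of the pair $(X_0,X_h)$. They proposed to recover the parameters from finitely many values of its characteristic function, and left open the global uniqueness of the resulting equations. Their process is Markov, so the law of one pair determines the law of the whole sample. The process \eqref{model} is in general not Markov. It may have long memory, and it depends on $m$ unknown functions and $m$ unknown measures. We ask how much of it is determined by the law of one pair.

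We shall prove that the whole jump part is determined, under the following assumptions. The kernels are real analytic on $(0,\infty)$ and square integrable, tend to zero at infinity, and behave like a power at the origin. The model is \emph{$h$-admissible} (Definition \ref{d.adm}), an explicit condition which every model satisfies for all but countably many $h$. Our main result, Theorem \ref{t.main}, implies that
\begin{quote}
\emph{two $h$-admissible models with the same law of $(X_0,X_h)$ have the same number of sources and, up to order and scale, the same kernels and the same L\'evy measures.}
\end{quote}
No parametric form is assumed, $h$ need not be small, and there is no invertibility or minimum phase condition. It follows that, within this class of kernels, a process \eqref{model} is determined by its two-dimensional distributions, as Gaussian processes and Markov processes are (Corollary \ref{c.two}). Among models whose kernels are those of CARMA processes, of unknown orders, admissibility can be replaced by the condition that no two exponents of one kernel differ by a multiple of $2\pi i/h$ (Theorem \ref{t.rat}). These results give consistent ergodic estimators and justify a version of the proposal in \cite{HS}. We do not obtain rates of convergence in the nonparametric case.

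Let us compare this with earlier work. Second order information at a fixed step does not in general determine a continuous time linear model. This is the aliasing problem of Phillips \cite{Ph} and of Hansen and Sargent \cite{HaS}. Schlemm and Stelzer \cite{SS} avoid it by confining the frequencies to $(-\pi/h,\pi/h)$. In \cite{BPW,GRS} the L\'evy measure of one source is recovered at low frequency when the kernel is known, and our use of the Mellin transform follows these papers. The kernel of one stable source is estimated from high frequency data in \cite{KSS}, and is determined up to sign and shift by all the finite dimensional laws \cite{Ka}. The work closest to our question is that of Ljungdahl and Podolskij \cite{LP}. They assume identifiability from finitely many consecutive observations, and verify it for particular parametric kernels with one stable source. The principle that independent non-Gaussian sources can be separated is classical \cite{KLR}. It has been applied to subsampled vector autoregressions \cite{Go,TFS} and to invariant laws of multivariate Ornstein-Uhlenbeck processes \cite{RH}. Those models have finitely many coefficients, and all their coordinates are observed. We know of no published result that separates several sources with nonparametric kernels from one sampled channel.

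The idea of the proof is as follows. The L\'evy measure of $(X_0,X_h)$ is a mixture of dilates of the plane curves $s\mapsto(f_l(s),f_l(s+h))$, in which the individual curves need not be visible. An algebraic argument with Dirichlet series shows that if two such mixtures agree, then a \emph{locally finite} signed sum of dilated curves vanishes. In this sum the starting point of a curve can only be cancelled by another starting point. Such a cancellation forces two kernels to coincide.

Section 2 contains the definitions and the law of a pair of observations. The identification theorems are proved in Section 3. Section 4 constructs the ergodic estimators and Section 5 gives their joint asymptotic law. Section 6 shows by examples that the main assumptions cannot be dropped. Section 7 is an appendix on exponential polynomials.

\section{Preliminaries}

\begin{definition}
A \emph{kernel} is a real analytic function $f\in L^2(0,\infty)$ such that $f(s)\to0$ as $s\to\infty$ and
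\[
f(s)\sim f_*s^{\kappa}\quad(s\downarrow0)
\]
for some $f_*\neq0$ and $\kappa=\kappa_f>-1/2$. It is \emph{exponential} if $f(s)=ce^{-\theta s}$. A \emph{model} is a process \eqref{model} whose kernels are pairwise non-proportional. Two models, with data $(f_l,\nu_l)_{l\le m}$ and $(\tilde f_l,\tilde\nu_l)_{l\le\tilde m}$, have the \emph{same jump part} if $\tilde m=m$ and, after reordering, $\tilde f_l=c_lf_l$ and $\nu_l$ is the image of $\tilde\nu_l$ under $y\mapsto c_ly$.
\end{definition}

Sources with proportional kernels can be merged, so non-proportionality is no restriction. Examples of kernels are those of causal CARMA processes, the gamma kernels $s^\kappa e^{-\theta s}$, the power kernels $(1+s)^{-\beta}$ with $\beta>1/2$, and the fractional Ornstein-Uhlenbeck kernels $\int_0^se^{-\theta(s-v)}v^{\kappa-1}dv$ with $0<\kappa<1/2$. For $s>0$ we write
\[
\Gamma_f(s)=(f(s),f(s+h)),\qquad r_f(s)=\frac{f(s)}{f(s+h)} .
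\]
The function $r_f$ is meromorphic on $(0,\infty)$ and has a limit $r_f(0+)\in[-\infty,\infty]$.

\begin{definition}\label{d.adm}
A kernel $f$ is \emph{$h$-regular} if $f(h)f'(h)\ne0$ and either $f$ is exponential or $r_f$ is not constant. Its \emph{signature} is then the pair $(\kappa_f,J_f(h))$, where
\[
J_f(h)=|f_*|\,|f(h)|^{\kappa_f-1}\,|f'(h)|^{-\kappa_f}.
\]
A model is \emph{$h$-admissible} if its kernels are $h$-regular and its non-exponential kernels have distinct signatures.
\end{definition}

Proportional kernels have the same signature. If $f(h)=1$ and $(x,y)=\Gamma_f(s)$, then
\begin{equation}\label{sig}
|x|\sim J_f(h)\,|y-1|^{\kappa_f}\qquad(s\downarrow0).
\end{equation}
For $\kappa_f=0$ we have $J_f(h)=|f(0+)/f(h)|$. Thus a model with kernels $(1+s)^{-\beta_l}$, for instance, is $h$-admissible for every $h$.

\begin{proposition}\label{p.count}
Every model is $h$-admissible for all but countably many $h>0$.
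\end{proposition}

\begin{proof}
The zeros of $ff'$ in $(0,\infty)$ are isolated. Fix $s_0$ with $f(s_0)\ne0$. If $r_f$ is constant, then $f'/f$ takes the same value at $s_0$ and $s_0+h$. This happens for only countably many $h$, unless $f$ is exponential.

Now let $f,g$ be kernels with the same $\kappa$, and suppose that $J_f(h)=J_g(h)$ for uncountably many $h$. We show that they are proportional. If $\kappa=0$, then $f/f_*=\pm g/g_*$ on an uncountable set, and we are done. If $\kappa\ne0$, then $\log J_f-\log J_g$ vanishes identically on an interval on which $ff'gg'\neq0$. Differentiation gives
\[
(\kappa-1)\frac{f'}{f}-\kappa\frac{f''}{f'}=(\kappa-1)\frac{g'}{g}-\kappa\frac{g''}{g'} ,
\]
and this identity of meromorphic functions extends to $(0,\infty)$. Near the origin put $P=|f|^{1/\kappa}$ and $Q=|g|^{1/\kappa}$. The identity reads $P''/P'=Q''/Q'$. Since $P(0+)=Q(0+)=0$, the ratio $P/Q$ is constant, and so is $f/g$.
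\end{proof}

\subsection{The law of a pair of observations}
Put $\Psi_l(v)=\int(e^{ivy}-1-ivy)\nu_l(dy)$, and let the kernels be zero on $(-\infty,0]$. For $u=(u_0,u_1)\in\RR^2$ we have (see \cite{RR})
\begin{equation}\label{cf}
\begin{split}
\Phi(u)&:=\EE e^{iu_0X_0+iu_1X_h}\\
&=\EE e^{iu_0G_0+iu_1G_h}\,\exp\Big[\sum_{l=1}^m\int_{-h}^\infty\Psi_l\big(u_0f_l(s)+u_1f_l(s+h)\big)ds\Big].
\end{split}
\end{equation}
Thus $(X_0,X_h)$ is infinitely divisible, and its law determines its L\'evy measure $\Pi$ \cite[Theorem 8.1]{Sato}. If $B$ does not meet the coordinate axes, then
\[
\Pi(B)=\sum_{l=1}^m\int_0^\infty\!\!\int_\RR 1_B\big(y\,\Gamma_{f_l}(s)\big)\,\nu_l(dy)\,ds .
\]
For $\epsilon\in\{0,1\}$ write $y^{[z]}=|y|^z(\sgn y)^\epsilon$. The dependence on $\epsilon$ is suppressed. For Borel sets $E\subset\RR\setminus\{0\}$ and $\operatorname{Re}z=2$ define
\[
M_l(z)=\int y^{[z]}\nu_l(dy),\qquad D_f(z;E)=\int_0^\infty f(s+h)^{[z]}\,1_E(r_f(s))\,ds .
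\]
The functions $M_l$ are continuous. Taken for both values of $\epsilon$ they determine $\nu_l$, since they are the Fourier transforms of the images of $y^{[2]}\nu_l(dy)$ under $\log|y|$. Integrating $x_1^{[z]}1_E(x_0/x_1)$ against $\Pi(dx_0,dx_1)$, we obtain the following.

\begin{proposition}\label{p.mellin}
For $\epsilon\in\{0,1\}$ and $\operatorname{Re}z=2$, the law of $(X_0,X_h)$ determines the complex measure $\sum_lM_l(z)D_{f_l}(z;\cdot)$.
\end{proposition}

\begin{remark}\label{r.exp}
If $r_f$ is not constant, then $D_f(z;\cdot)$ has no atoms. If $f(s)=e^{-\theta s}$, it is an atom at $e^{\theta h}$ of mass $e^{-\theta hz}/(\theta z)\ne0$. Also $M_l(2)>0$ for $\epsilon=0$. Suppose that $r_{f_l}$ is constant only for exponential $f_l$. Then the atoms in Proposition \ref{p.mellin} determine the exponential kernels, normalized as $e^{-\theta s}$, and their L\'evy measures. The atomless part is the sum over the remaining sources.
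\end{remark}

\subsection{The ergodic theorem}
Let $\xi_j$ be the vector of the paths $(Z^l_{t_j+s}-Z^l_{t_j})_{0\le s\le h}$, $l\le m$. The $\xi_j$ are independent and identically distributed. If $G$ is constant, then $(X_{t_j},X_{t_{j+1}})$ is a fixed measurable function of $(\xi_j,\xi_{j-1},\dots)$. Birkhoff's theorem then gives, for every bounded Borel function $g$,
\begin{equation}\label{erg}
\lim_{n\to\infty}\frac1n\sum_{j=1}^ng(X_{t_j},X_{t_{j+1}})=\EE g(X_0,X_h)\qquad\text{a.s.}
\end{equation}

\section{Identification of the kernels and the L\'evy measures}

\subsection{Elimination of the L\'evy measures}
If two models have the same law of $(X_0,X_h)$, Proposition \ref{p.mellin} gives a linear relation among the measures $D_f(z;\cdot)$. Its coefficients involve the unknown L\'evy measures. We first replace it by a relation with discrete coefficients.

\begin{lemma}\label{l.disc}
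Fix $\epsilon$. Let $F_1,\dots,F_N$ be kernels such that no $r_{F_l}$ is constant. Suppose that
\begin{equation}\label{rel}
\sum_{l=1}^Na_l(z)D_{F_l}(z;\cdot)=0\qquad(\operatorname{Re}z=2),
\end{equation}
where the $a_l$ are continuous and $a_1\not\equiv0$. Then there are real numbers $\alpha_l(c)$, $c\in\RR\setminus\{0\}$, with the following properties.
\begin{enumerate}
\item[(i)] We have $\alpha_1(1)\ne0$ and $\sum_{l,c}|\alpha_l(c)|c^2<\infty$. For each $\delta>0$, only finitely many $\alpha_l(c)$ with $|c|\ge\delta$ are nonzero.
\item[(ii)] For every Borel set $B\subset\RR^2$,
\begin{equation}\label{disc}
\sum_{l,c}\alpha_l(c)\int_0^\infty c^2F_l(s+h)^2\,1_B\big(c\,\Gamma_{F_l}(s)\big)\,ds=0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal R$ be the set of Dirichlet series $\sum_{c>0}\beta(c)c^z$ with real coefficients, such that $\sum|\beta(c)|c^2<\infty$ and, for each $\delta>0$, only finitely many $\beta(c)$ with $c\ge\delta$ are nonzero. It is a commutative ring. A nonzero element has a term with largest $c$, and these leading terms multiply. So $\mathcal R$ is an integral domain, and we let $\mathcal K$ be its field of fractions.

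A nonzero element of $\mathcal R$ defines a function which is continuous for $\operatorname{Re}z\ge2$, holomorphic for $\operatorname{Re}z>2$, and nonzero for large real $z$. By the Schwarz reflection principle it cannot vanish on a segment of the line $\operatorname{Re}z=2$.

Write $r_l=r_{F_l}$. By the change of variables formula, $D_{F_l}(z;\cdot)$ has the density
\[
d_l(z,\rho)=\sum_{s>0:\ r_l(s)=\rho}\frac{F_l(s+h)^{[z]}}{|r_l'(s)|}.
\]
For almost every $\rho$, this series converges absolutely at $z=2$, and $\rho$ is neither a critical value of $r_l$ nor equal to $r_l(0+)$. The solutions of $r_l(s)=\rho$ then have no accumulation point in $[0,\infty)$. Since $F_l$ tends to zero at infinity, $d_l(\cdot,\rho)\in\mathcal R$. Apply \eqref{rel} on a countable dense set of $z$ and use continuity. We find a set $E_0$ of full measure on which the preceding properties hold and
\begin{equation}\label{fibre}
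\sum_la_l(z)d_l(z,\rho)=0\qquad(\rho\in E_0,\ \operatorname{Re}z=2).
\end{equation}

Let $V\subset\mathcal K^N$ be the span of the vectors $d(\cdot,\rho)=(d_l(\cdot,\rho))_{l\le N}$, $\rho\in E_0$. Suppose that $e_1=(1,0,\dots,0)$ lies in $V$. Then $\beta e_1$ is a finite sum $\sum_k\beta_kd(\cdot,\rho_k)$ with $\beta,\beta_k\in\mathcal R$ and $\beta\neq0$. By \eqref{fibre}, $\beta(z)a_1(z)=0$ on the line $\operatorname{Re}z=2$. This is impossible, because $a_1$ is nonzero on a segment.

Hence some linear form vanishes on $V$ but not at $e_1$. Clearing denominators, we obtain $A_l(z)=\sum_{c>0}\alpha_l(c)c^z\in\mathcal R$ with $A_1\ne0$ and
\[
\sum_lA_l(\cdot)\,d_l(\cdot,\rho)=0\quad\text{in }\mathcal R\qquad(\rho\in E_0).
\]
After multiplying all $A_l$ by a suitable $c_0^{-z}$ we have $\alpha_1(1)\ne0$.

For $y>0$, the coefficient of $y^z$ in the last identity is the finite sum
\[
\sum\alpha_l(c)\frac{(\sgn F_l(s+h))^\epsilon}{|r_l'(s)|}=0,
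\]
taken over all $(l,c,s)$ with $r_l(s)=\rho$ and $c|F_l(s+h)|=y$. For these triples $(\rho y,y)=\pm c\,\Gamma_{F_l}(s)$, the sign being that of $F_l(s+h)$. Define $\alpha_l(-c)=(-1)^\epsilon\alpha_l(c)$. Multiply by $y^21_B(\rho y,y)$, sum over $y$ and integrate over $\rho$. The sums and integrals converge absolutely, since $\sum|\alpha_l(c)|c^2\|F_l\|_{L^2}^2<\infty$. This gives \eqref{disc} when $B$ lies in the open upper half plane. Replacing $B$ by $-B$ multiplies the left side of \eqref{disc} by $(-1)^\epsilon$, and the horizontal axis carries no mass. So \eqref{disc} holds for all $B$.
\end{proof}

\subsection{Analytic kernels}
We now examine \eqref{disc} near the starting point of the curve $\Gamma_{F_1}$.

\begin{proposition}\label{p.key}
Let $F_1,\dots,F_N$ be distinct, non-exponential, $h$-regular kernels with $F_l(h)=1$. Suppose that \eqref{rel} holds with continuous $a_l$. If at most one of $F_2,\dots,F_N$ has the same signature as $F_1$, then $a_1\equiv0$.
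\end{proposition}

\begin{proof}
Assume that $a_1\not\equiv0$, and take $\alpha_l(c)$ from Lemma \ref{l.disc}. We use coordinates $(x,y)$ in the plane. Dividing the measure in \eqref{disc} by $y^2$, we get
\begin{equation}\label{leb}
\sum_{l,c}\alpha_l(c)\operatorname{Leb}\{s>0:\ c\,\Gamma_{F_l}(s)\in B\}=0\qquad\text{for }B\subset\{y>1/2\}.
\end{equation}

\emph{Step 1: branches.} Each function $F_l(\cdot+h)$ is analytic on a neighbourhood of $[0,\infty)$ and tends to zero at infinity. So only finitely many pairs $(l,c)$ contribute to \eqref{leb}, and there are finitely many triples $(l,c,s_0)$ with
\[
\alpha_l(c)\neq0,\qquad s_0\ge0,\qquad cF_l(s_0+h)=1 .
\]
For small $\delta>0$, the part of the curves $c\,\Gamma_{F_l}$ in $\{0<|y-1|<\delta\}$ therefore consists of finitely many \emph{branches}. A triple with $s_0>0$ gives a pair of \emph{interior} branches, one for $s>s_0$ and one for $s<s_0$. A triple with $s_0=0$ has $c=1$ and gives one branch, the \emph{initial} branch of $F_l$.

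On each branch $s=s(y)$ is a monotone analytic function of $y$, defined on $(1,1+\delta)$ or on $(1-\delta,1)$. The branch is the graph of the analytic function $x=\phi(y)=cF_l(s(y))$. Two such graphs either coincide or meet in a countable set. Fix one graph, and take for $B$ in \eqref{leb} its part between the levels $1$ and $y$. This gives
\begin{equation}\label{graph}
\sum_{\text{branches with this graph}}\alpha_l(c)\,|s(y)-s_0|=0 .
\end{equation}

\emph{Step 2: interior branches cancel in pairs.} Near $s_0$ write $cF_l(s+h)-1=\zeta w^k$. Here $\zeta=\pm1$, $k\ge1$, and $w$ is an increasing analytic local coordinate vanishing at $s_0$. Write $s-s_0=\sum_{n\ge1}b_nw^n$. On the branch where $\pm(s-s_0)>0$ we have
\[
w=\pm|y-1|^{1/k},\qquad |s(y)-s_0|=\pm\sum_{n\ge1}b_nw^n .
\]
The terms in which $|y-1|$ has an integer exponent form the power series
\[
R(y)=\pm\sum_{n\ge1}b_{nk}\,\zeta^n(y-1)^n .
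\]
Expansions in fractional powers of $|y-1|$ are unique. So \eqref{graph} implies that $\sum\alpha_l(c)R=0$ as a power series in $y-1$, the sum being over the branches with a given graph.

The two interior branches of a triple have opposite series $R$. For the initial branch of $F_l$ we have $k=1$, because $F_l'(h)\ne0$. Its series $R$ is that of the local inverse $S_l$, defined near $y=1$ by
\[
F_l(h+S_l(y))=y,\qquad S_l(1)=0 .
\]
Call a set $\mathcal G$ of graphs \emph{balanced} if, for each triple with $s_0>0$, it contains the graphs of both branches or of neither. Summing over a balanced set we obtain
\begin{equation}\label{end}
\sum_{l:\ \text{the initial branch of $F_l$ has its graph in }\mathcal G}\alpha_l(1)\,S_l=0 .
\end{equation}

\emph{Step 3: a first balanced set.} Let $(\kappa,J)$ be the signature of $F_1$. Let $\mathcal G$ consist of the graphs with $|\phi(y)|\sim J|y-1|^\kappa$ as $y\to1$. For a triple with $s_0>0$ we have $cF_l(s)\sim bw^n$ for some $b\neq0$ and $n\ge0$. Thus $|\phi(y)|\sim|b|\,|y-1|^{n/k}$ on both of its branches, and $\mathcal G$ is balanced. By \eqref{sig}, an initial branch belongs to $\mathcal G$ exactly when its kernel has the signature of $F_1$.

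Since $\alpha_1(1)S_1\ne0$, the sum \eqref{end} has a second nonzero term, and by hypothesis it has no third. Let the second term come from $F_2$. Then $\alpha_2(1)\neq0$ and $S_2=aS_1$ for a real $a\ne0$. This means that
\begin{equation}\label{aff}
F_1(h+s)=F_2(h+as)\qquad\text{for $s$ near }0 .
\end{equation}
As $F_1\neq F_2$, we have $a\ne1$. From here on the roles of $F_1$ and $F_2$ are symmetric, and exchanging them replaces $a$ by $1/a$. So we may assume $a<1$. Put $T=(1-a)h>0$.

\emph{Step 4: a second balanced set.} The function $\bar F_1(s)=F_2(as+T)$ is analytic on a neighbourhood of $[0,h]$. By \eqref{aff} it equals $F_1$ on $(0,h]$. Hence $\phi_0=\bar F_1\circ S_1$ is analytic in a full neighbourhood of $y=1$, and its graph contains the beginning of the initial branch of $F_1$. In particular $|\phi_0(y)|\sim J|y-1|^\kappa$ on both sides of $1$.

Let $\mathcal G_0$ consist of the graphs that agree with $\phi_0$ near $1$. It is balanced, because $cF_l(s)-\phi_0(cF_l(s+h))$ is analytic near $s_0$ when $s_0>0$. Also $\mathcal G_0\subset\mathcal G$. By \eqref{end}, $\mathcal G_0$ must contain the initial branch of $F_2$ as well as that of $F_1$. Since $S_1(F_2(t+h))=t/a$, we obtain for small $t>0$
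\[
F_2(t)=\phi_0(F_2(t+h))=\bar F_1(t/a)=F_2(t+T).
\]
By analyticity $F_2$ is periodic. This is impossible for a nonzero function that tends to zero at infinity.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t.main}
Let $X$ be an $h$-admissible model with $m$ sources. Let $\tilde X$ be a model that either is $h$-admissible, with any number of sources, or has $h$-regular kernels and at most $m$ sources. If $(X_0,X_h)$ and $(\tilde X_0,\tilde X_h)$ have the same law, then $X$ and $\tilde X$ have the same jump part.
\end{theorem}

\begin{proof}
The first case reduces to the second by exchanging the models if necessary. So let $\tilde m\le m$. By Remark \ref{r.exp} the exponential sources of the two models agree. We discard them, and this preserves the inequality $\tilde m\le m$. Rescale the remaining kernels, together with their drivers, so that all take the value $1$ at $h$.

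Let $F_1,\dots,F_N$ be the distinct kernels occurring in either model. By Proposition \ref{p.mellin}, relation \eqref{rel} holds for both values of $\epsilon$, with $a_l=M_l-\tilde M_l$. Here $M_l$ and $\tilde M_l$ belong to the source with kernel $F_l$ in the first and in the second model, and are zero if there is no such source. If $F_l$ occurs in only one model, then $a_l(2)\neq0$ for $\epsilon=0$.

Suppose that the signature of some kernel of $X$ is not that of any kernel of $\tilde X$. Then this kernel occurs only in $X$, and no other $F_l$ shares its signature. This contradicts Proposition \ref{p.key}. So the $m$ distinct signatures of $X$ all occur in $\tilde X$. Hence $\tilde m=m$, and each signature occurs exactly once in each model.

Each signature is now shared by at most two of the $F_l$. Proposition \ref{p.key}, applied to each $F_l$ in turn, gives $a_l\equiv0$ for all $l$ and both values of $\epsilon$. Therefore every $F_l$ occurs in both models, with the same L\'evy measure.
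\end{proof}

\begin{corollary}\label{c.two}
Let $X$ and $\tilde X$ be any two models. If $(X_0,X_h)$ and $(\tilde X_0,\tilde X_h)$ have the same law for uncountably many $h$, then the models have the same jump part. If this holds for all $h>0$, then $X$ and $\tilde X$ have the same finite dimensional distributions.
\end{corollary}

\begin{proof}
By Proposition \ref{p.count}, one of these $h$ is admissible for both models, and Theorem \ref{t.main} applies. The last factor in \eqref{cf} has no zeros, so the laws of $(G_0,G_h)$ and $(\tilde G_0,\tilde G_h)$ also agree. If they agree for all $h$, the two Gaussian processes have the same law.
\end{proof}

\subsection{Rational kernels}
A kernel is \emph{rational} if it is a finite sum $f(s)=\sum_\mu p_\mu(s)e^{\mu s}$, with nonzero polynomials $p_\mu$ and distinct exponents $\mu$ of negative real part. These are the kernels of causal CARMA processes. We call $f$ \emph{$h$-nonresonant} if the numbers $e^{\mu h}$ are distinct. This condition is familiar from \cite{Ph}. It puts no bound on the frequencies, and it holds for every $h$ if the exponents are real. In this subsection and in Section 7, $f$ and $\Gamma_f$ are extended analytically to all of $\RR$. The next lemma is proved in Section 7.

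\begin{lemma}\label{l.rigid}
Let $f$ and $g$ be $h$-nonresonant rational kernels.
\begin{enumerate}
\item[(a)] If $r_f$ is constant, then $f$ is exponential.
\item[(b)] If the set $\mathcal S=\{(s,t)\in\RR^2:\Gamma_f(s)=\Gamma_g(t)\}$ is uncountable, then $g(\cdot+b)=f$ for a unique $b\in\RR$, and $\mathcal S$ is the union of the line $t=s+b$ and a countable set.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{t.rat}
Let $X$ and $\tilde X$ be models whose kernels are all rational and $h$-nonresonant. If $(X_0,X_h)$ and $(\tilde X_0,\tilde X_h)$ have the same law, then $X$ and $\tilde X$ have the same jump part.
\end{theorem}

\begin{proof}
By Lemma \ref{l.rigid}(a) and Remark \ref{r.exp} we may discard the exponential sources. Rescale so that proportional kernels of the two models are equal. As before, we get \eqref{rel} with pairwise non-proportional $F_l$ and $a_l=M_l-\tilde M_l$. It suffices to show that every $a_l$ vanishes. Suppose that $a_1\not\equiv0$, and apply \eqref{disc} with $B=\Gamma_{F_1}(I)$, where $I\subset\RR$ is a compact interval.

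By Lemma \ref{l.rigid}(b), a pair $(l,c)$ contributes only if $cF_l(\cdot+b)=F_1$ for some $b=b(l,c)$. Summing over these pairs we obtain
\[
\int_IF_1(s+h)^2\,W(s)\,ds=0,\qquad W(s)=\sum\alpha_l(c)\,1_{\{s>-b(l,c)\}} .
\]
Since \eqref{disc} converges absolutely, the series for $W$ converges absolutely for almost every $s$, and by monotonicity for every $s$. As $I$ is arbitrary, $W=0$ almost everywhere. So the jump of $W$ at $0$ vanishes. This jump is the sum of the $\alpha_l(c)$ with $b(l,c)=0$. But $cF_l=F_1$ only for $(l,c)=(1,1)$, and $\alpha_1(1)\neq0$. This is a contradiction.
\end{proof}

\section{Estimation of the parameters}

From now on $G$ is constant, and we observe $X_{t_1},\dots,X_{t_{n+1}}$. We consider a family of models indexed by $\vt$, with characteristic functions $\Phi_\vt$ as in \eqref{cf}. The true value is $\vt_0$. We assume the following.
\begin{enumerate}
\item[(A)] Models with different $\vt$ differ in their mean or in their jump part. Either all of them are $h$-admissible, or all their kernels are rational and $h$-nonresonant.
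\end{enumerate}
By Theorems \ref{t.main} and \ref{t.rat}, the map $\vt\mapsto\Phi_\vt$ is then injective. Put
\[
\hat\Phi_n(u)=\frac1n\sum_{j=1}^ne^{iu_0X_{t_j}+iu_1X_{t_{j+1}}},\qquad\|\Phi\|^2=\int_{\RR^2}|\Phi(u)|^2e^{-|u|^2}du .
\]

\begin{theorem}\label{t.cons}
Assume (A). Let $\vt$ range over a compact metric space $\Theta$, and let $\Phi_\vt(u)$ be continuous in $\vt$ for each $u$. Then any measurable minimizer $\hat\vt_n$ of $\|\hat\Phi_n-\Phi_\vt\|$ over $\Theta$ converges to $\vt_0$ almost surely.
\end{theorem}

\begin{proof}
By \eqref{erg}, Fubini's theorem and dominated convergence, $\|\hat\Phi_n-\Phi_{\vt_0}\|\to0$ almost surely. Moreover $\|\Phi_{\hat\vt_n}-\Phi_{\vt_0}\|\le2\|\hat\Phi_n-\Phi_{\vt_0}\|$. A continuous injection of a compact space into a metric space has a continuous inverse on its range, and the claim follows.
\end{proof}

The set $\Theta$ may be infinite dimensional. For example, let $k$ range over the functions that are holomorphic and bounded by one on a fixed complex neighbourhood of $[0,\infty)$, and real on $[0,\infty)$. By Montel's theorem the functions $e^{-s}k(s)$ form a compact subset of $L^2$. The kernels may range over any closed set of normalized admissible $m$-tuples of these functions, each listed in one order. The measures $y^2\nu_l(dy)$ may range over weakly compact sets of nonzero finite measures on $\RR\setminus\{0\}$.

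For parametric families finitely many frequencies suffice. We state this for the double exponential jumps of \cite{HS}.
\begin{enumerate}
\item[(B)] The parameter ranges over a connected open set $U\subset\RR^D$, and $m$ is fixed. The L\'evy measures have the densities
\[
\lambda_l\big(p_l\eta_le^{-\eta_ly}1_{\{y>0\}}+(1-p_l)\varphi_le^{\varphi_ly}1_{\{y<0\}}\big).
\]
The mean and the numbers $\lambda_l,\eta_l,\varphi_l>0$, $p_l\in(0,1)$ are real analytic in $\vt$. Each point of $U$ has a complex neighbourhood to which the kernels extend holomorphically in $\vt$, with a bound $|f_{l,\vt}(s)|\le Ce^{-cs}$ for some $c>0$.
\end{enumerate}
The condition on the kernels holds for analytic families of causal CARMA kernels, and of gamma kernels with $\kappa>0$. Let $L=2D+1$. Given $u^1,\dots,u^L\in\RR^2$, define
\[
H(\vt)=\big((\operatorname{Re}+\operatorname{Im})\Phi_\vt(u^k)\big)_{k\le L},\qquad
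\hat H_n=\big((\operatorname{Re}+\operatorname{Im})\hat\Phi_n(u^k)\big)_{k\le L}.
\]
For a compact set $\Theta\subset U$ containing $\vt_0$, the \emph{ergodic estimator} $\hat\vt_n$ is a measurable minimizer of $|\hat H_n-H(\vt)|$ over $\Theta$. The dimension count in the next proof is that of Sontag \cite{So}.

\begin{theorem}\label{t.finite}
Assume (A) and (B). For Lebesgue almost every $(u^1,\dots,u^L)$ the following statements hold. The map $H$ is injective on $U$. Its Jacobian has rank $D$ outside a relatively closed Lebesgue null set $\mathcal N\subset U$. The ergodic estimator converges almost surely to $\vt_0$, for every $\vt_0\in\Theta$.
\end{theorem}

\begin{proof}
Dropping the index $l$, we have
\[
\Psi(v)=\lambda\Big[\frac{p\eta}{\eta-iv}+\frac{(1-p)\varphi}{\varphi+iv}-1-iv\Big(\frac p\eta-\frac{1-p}\varphi\Big)\Big].
\]
This function is holomorphic in a strip around the real axis and is $O(|v|^2)$ at zero. Let $(\vt,u)$ lie in a small complex neighbourhood of a real point. By Cauchy's estimates the arguments of $\Psi_l$ in \eqref{cf} stay in a compact subset of the strip, and they decay exponentially in $s$. So $\Phi_\vt(u)$ is real analytic on $U\times\RR^2$.

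Put $\Delta(\vt,\vt',u)=(\operatorname{Re}+\operatorname{Im})(\Phi_\vt(u)-\Phi_{\vt'}(u))$. The real part of a characteristic function is even and its imaginary part is odd. By (A), for $\vt\ne\vt'$ the analytic function $\Delta(\vt,\vt',\cdot)$ is therefore not identically zero. At each of its zeros there is a multi-index $\beta$ with $\partial_u^\beta\Delta=0$ and $\nabla_u\partial_u^\beta\Delta\ne0$.

It follows that the set of $(\vt,\vt',u^1,\dots,u^L)$ with $\vt\ne\vt'$ and $H(\vt)=H(\vt')$ is covered by the countably many sets
\[
\big\{\partial_u^{\beta_k}\Delta(\vt,\vt',u^k)=0,\ \ \nabla_u\partial_u^{\beta_k}\Delta(\vt,\vt',u^k)\ne0,\ \ k=1,\dots,L\big\}.
\]
Each of these is a manifold of dimension $2D+2L-L=2L-1$, so its projection on the space $\RR^{2L}$ of frequencies is a null set. This proves the injectivity.

By the constant rank theorem, an injective smooth map has rank $D$ somewhere. So some $D\times D$ minor of the Jacobian is a nonzero analytic function on $U$. The set $\mathcal N$ where the rank is less than $D$ lies in its zero set, and is therefore null. Consistency follows from \eqref{erg} as in Theorem \ref{t.cons}.
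\end{proof}

\begin{remark}
In the equation $dX_t=-\theta X_tdt+\sigma dZ_t$ of \cite{HS}, the scale $\sigma$ enters only through $\eta/\sigma$ and $\varphi/\sigma$, so it has to be fixed. With $\sigma=1$, conditions (A) and (B) hold for the stationary solution, with $\vt=(\theta,\lambda,p,\eta,\varphi)$ and any $h>0$.
\end{remark}

\section{Joint asymptotic behavior of the estimators}

We keep assumptions (A) and (B), and fix frequencies for which the conclusions of Theorem \ref{t.finite} hold. Let $Y_j\in\RR^L$ have the coordinates $(\cos+\sin)(u^k_0X_{t_j}+u^k_1X_{t_{j+1}})$. Then $\hat H_n=\frac1n\sum_{j=1}^nY_j$.

\begin{lemma}\label{l.clt}
The series $A=\sum_{j\in\mathbb Z}\cov(Y_0,Y_j)$ converges absolutely, and
\[
\sqrt n\,(\hat H_n-H(\vt_0))\xrightarrow{d}N(0,A).
\]
\end{lemma}

\begin{proof}
We use \cite[Theorem 21.1]{Bi}. For a square integrable stationary functional of an i.i.d.\ sequence $(\xi_j)$, it gives both conclusions provided that the functional can be approximated in $L^2$ by functions of $\xi_{-k},\dots,\xi_k$ with errors summable in $k$. Restrict the stochastic integrals defining $X_0$ and $X_h$ to $s>-kh$. By the isometry and (B), the $L^2$ error is $O(e^{-ckh})$. Since $Y_0$ is a Lipschitz function of $(X_0,X_h)$, the condition holds for every linear combination of its coordinates. The Cram\'er-Wold device completes the proof.
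\end{proof}

\begin{theorem}
Under the assumptions of this section, let $\vt_0$ be an interior point of $\Theta$ outside $\mathcal N$. Let $\dot H$ be the Jacobian of $H$ at $\vt_0$. Then the ergodic estimator satisfies
\[
\sqrt n\,(\hat\vt_n-\vt_0)\xrightarrow{d}N(0,\Sigma),\qquad
\Sigma=(\dot H^T\dot H)^{-1}\dot H^TA\dot H(\dot H^T\dot H)^{-1}.
\]
\end{theorem}

\begin{proof}
By consistency, $\hat\vt_n$ eventually lies in an open ball around $\vt_0$ contained in $\Theta$. Then $\nabla H(\hat\vt_n)^T(\hat H_n-H(\hat\vt_n))=0$. We can write $H(\hat\vt_n)-H(\vt_0)=\dot H_n(\hat\vt_n-\vt_0)$, where $\dot H_n\to\dot H$ almost surely. Thus
\[
\nabla H(\hat\vt_n)^T\dot H_n\,(\hat\vt_n-\vt_0)=\nabla H(\hat\vt_n)^T(\hat H_n-H(\vt_0)).
\]
The matrix on the left tends to the invertible matrix $\dot H^T\dot H$. The result follows from Lemma \ref{l.clt} and Slutsky's lemma.
\end{proof}

\section{Examples concerning the assumptions}

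\begin{example}[One observation is not enough]
For $a>0$, replacing $(f_l,\nu_l)$ by $(f_l(a\,\cdot),a\nu_l)$ does not change the law of $X_0$. For exponential kernels this is the obstruction noted in \cite{HS}.
\end{example}

\begin{example}[Smoothness cannot replace analyticity]
Let $f$ be smooth on $[0,\infty)$ and supported in $[0,2h]$, with $f(0)f(h)f'(h)\ne0$. Let $g\ne0$ be smooth on $\RR$ and supported in $[0,1]$. Drive $f+g(\cdot-T)$ by a fixed L\'evy process. By \eqref{cf}, the law of $(X_0,X_h)$ is the same for all $T>3h$.
\end{example}

In the next two examples $f(s)=(1+s)e^{-s}$, which is $h$-regular for every $h$. Fix $0<\beta<h/(2\pi)$, and let $\sigma_\pm$ be the inverse of $\tau_\pm(t)=t\pm\beta\sin(2\pi t/h)$. Then $\sigma_\pm(0)=0$ and $\sigma_\pm(s+h)=\sigma_\pm(s)+h$.

\begin{example}[The moment condition cannot be dropped]
Let $Z$ be symmetric $\alpha$-stable, and put $g=(\sigma_+')^{1/\alpha}f\circ\sigma_+$. This is an $h$-regular kernel. It is not proportional to $f$, since $g'(h)/g(h)=\sigma_+'(0)f'(h)/f(h)$. With the kernels set to zero on the negative axis, the substitution $t=\sigma_+(s)$ gives
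\[
\int_\RR\Big|\sum_ju_jg(s+jh)\Big|^\alpha ds=\int_\RR\Big|\sum_ju_jf(t+jh)\Big|^\alpha dt .
\]
So even the full sampled sequences have the same law. The case $\alpha=2$ shows that jumps are needed.
\end{example}

\begin{example}[Equal signatures]
Take two sources with kernels $f\circ\sigma_+$ and $f\circ\sigma_-$, each with L\'evy measure $\nu/2$. Since $\tau_+'+\tau_-'=2$, substitution in \eqref{cf} gives the same law as for the single source $(f,\nu)$. All three kernels are $h$-regular. So in Theorem \ref{t.main} the second model cannot be allowed both repeated signatures and more sources.
\end{example}

\begin{example}[Constant ratio and resonance]
Let $g(s)=e^{-s}(2+\cos(2\pi s/h))$, so that $r_g$ is constant, and let $V$ be uniform on $(0,h)$. Drive the kernel $e^{-s}$ by compensated jumps distributed as $g(V)$, and the kernel $g$ by compensated jumps distributed as $e^{-V}$, at the same rate. Both sampled sequences are autoregressions with coefficient $e^{-h}$. In both, the innovations are centered compound Poisson with jumps distributed as $g(V)e^{-V'}$, where $V'$ is an independent copy of $V$. So the two sequences have the same law. Hence neither the condition on $r_f$ in Theorem \ref{t.main} nor nonresonance in Theorem \ref{t.rat} can be omitted.
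\end{example}

\section{Appendix: Proof of Lemma \ref{l.rigid}}

We use the following case of a theorem of Ax \cite[Theorem 3]{Ax}. If $y_1,\dots,y_N$ are complex valued analytic functions on an interval, linearly independent over $\mathbb Q$ modulo constants, then $\CC(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})$ has transcendence degree at least $N+1$ over $\CC$.

We first observe that
\begin{equation}\label{span}
\operatorname{span}_\CC\{f(\cdot+jh):j\ge0\}=\operatorname{span}_\CC\{s^ke^{\mu s}:0\le k\le\deg p_\mu\}.
\end{equation}
Indeed, the shift by $h$ acts on the right hand space with the distinct eigenvalues $e^{\mu h}$. Its spectral projections are polynomials in the shift, so each $p_\mu(s)e^{\mu s}$ lies in the left hand space. On such a term, the shift minus $e^{\mu h}$ lowers the degree by exactly one. This proves \eqref{span}. If $r_f$ is constant, this space has dimension one, and (a) follows.

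For (b), note that only countably many points of $\mathcal S$ have $g'(t)=0$. Near any other point of $\mathcal S$, the equation $f(s)=g(t)$ defines a nonconstant analytic function $t=\sigma(s)$. Either the point is isolated in $\mathcal S$, or
\begin{equation}\label{over}
f(s)=g(\sigma(s)),\qquad f(s+h)=g(\sigma(s)+h)
\end{equation}
on an interval around it. There are countably many isolated points, and $g$ has no nonzero period. So it suffices to deduce from \eqref{over} that $\sigma(s)=s+b$.

It is even enough to show that $\sigma(s)=as+b$. For then \eqref{over} holds on $\RR$ and gives $g(as+b+h)=f(s+h)=g(as+b+ah)$, which forces $a=1$. There are two cases.

\emph{Case 1: $f$ and $f(\cdot+h)$ are algebraically independent over $\CC$.} Let $\mu_1,\dots,\mu_n$ be a $\mathbb Z$-basis of the group generated by the exponents of $f$ and $g$. The fields
\[
\CC(s,e^{\mu_1s},\dots,e^{\mu_ns})\quad\text{and}\quad\CC(\sigma,e^{\mu_1\sigma},\dots,e^{\mu_n\sigma})
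\]
have transcendence degree at most $n+1$. By \eqref{over}, both contain $\CC(f,f(\cdot+h))$, which has transcendence degree two. So their compositum has transcendence degree at most $2n$. By Ax's theorem, the $2n$ functions $\mu_ks$, $\mu_k\sigma$ are linearly dependent over $\mathbb Q$ modulo constants. Thus $\mu s+\mu'\sigma$ is constant for some $(\mu,\mu')\ne(0,0)$, and $\sigma$ is affine.

\emph{Case 2: $f$ and $f(\cdot+h)$ are algebraically dependent.} Shifting the relation, we see that every $f(\cdot+jh)$ is algebraic over $\CC(f)$. So all the functions in \eqref{span} lie in a field of transcendence degree one. Now $s$ and $e^{\mu s}$ are algebraically independent, and so are $e^{\mu s}$ and $e^{\mu's}$ unless $\mu/\mu'\in\mathbb Q$. Hence every $p_\mu$ is constant and the exponents have rational ratios. They are real, since $\bar\mu$ is also an exponent and $\operatorname{Re}\mu<0$. By \eqref{over} the same argument applies to $g$. Therefore
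\[
f(s)=P(e^{-\theta s}),\qquad g(t)=Q(e^{-\theta't}),
\]
with $\theta,\theta'>0$ and polynomials $P,Q$ of degrees $k,n\ge1$.

Put $x=e^{-\theta s}$, $y=e^{-\theta'\sigma(s)}$, $q=e^{-\theta h}$ and $q'=e^{-\theta'h}$. Then \eqref{over} reads
\[
P(x)=Q(y),\qquad P(qx)=Q(q'y).
\]
Embed the finite extension $\CC(x,y)$ of $\CC(x)$ in the field of Puiseux series at $x=\infty$, and let $\psi(x)$ be the image of $y$. Comparing leading terms in the two equations shows that $\psi$ has a leading term $cx^{k/n}$ and that $q^{k/n}=q'$.

The series $\psi(qx)$ and $q'\psi(x)$ thus have the same leading term, of positive degree. They also satisfy $Q(\psi(qx))=P(qx)=Q(q'\psi(x))$. The polynomial $(Q(v)-Q(w))/(v-w)$ has a nonzero leading term when evaluated at two such series. It follows that $\psi(qx)=q'\psi(x)$. So every exponent $\gamma$ occurring in $\psi$ satisfies $q^\gamma=q'$, and $\psi(x)=cx^{k/n}$. Hence $y^n=c^nx^k$, and $\sigma$ is affine. \qed

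\begin{thebibliography}{99}

\bibitem{Ax} J. Ax, On Schanuel's conjectures, Ann. of Math. 93 (1971), 252--268.

\bibitem{BPW} D. Belomestny, V. Panov and J. Woerner, Low frequency estimation of continuous-time moving average L\'evy processes, arXiv:1607.00896.

\bibitem{Bi} P. Billingsley, Convergence of Probability Measures, first edition, Wiley, New York, 1968.

\bibitem{GRS} J. Gl\"uck, S. Roth and E. Spodarev, A solution to a linear integral equation with an application to statistics of infinitely divisible moving averages, arXiv:1807.02003.

\bibitem{Go} M. Gong, K. Zhang, B. Sch\"olkopf, D. Tao and P. Geiger, Discovering temporal causal relations from subsampled data, Proceedings of the 32nd International Conference on Machine Learning, 2015.

\bibitem{HaS} L. P. Hansen and T. J. Sargent, The dimensionality of the aliasing problem in models with rational spectral densities, Econometrica 51 (1983), 377--387.

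\bibitem{HS} Y. Hu and N. Sharma, Ergodic estimators of double exponential Ornstein-Uhlenbeck processes, arXiv:2111.09573.

\bibitem{KLR} A. M. Kagan, Yu. V. Linnik and C. R. Rao, Characterization Problems in Mathematical Statistics, Wiley, New York, 1973.

\bibitem{KSS} J. Kampf, G. Shevchenko and E. Spodarev, Nonparametric estimation of the kernel function of symmetric stable moving average random functions, arXiv:1706.06289.

\bibitem{Ka} M. Kanter, The $L^p$ norm of sums of translates of a function, Trans. Amer. Math. Soc. 179 (1973), 35--47.

\bibitem{LP} M. M. Ljungdahl and M. Podolskij, Multi-dimensional parameter estimation of heavy-tailed moving averages, arXiv:2007.15301.

\bibitem{Ph} P. C. B. Phillips, The problem of identification in finite parameter continuous time models, J. Econometrics 1 (1973), 351--362.

\bibitem{RR} B. S. Rajput and J. Rosi\'nski, Spectral representations of infinitely divisible processes, Probab. Theory Related Fields 82 (1989), 451--487.

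\bibitem{RH} C. O. Recke and N. R. Hansen, Identifiability and estimation in continuous Lyapunov models, arXiv:2603.17142.

\bibitem{Sato} K. Sato, L\'evy Processes and Infinitely Divisible Distributions, Cambridge University Press, 1999.

\bibitem{SS} E. Schlemm and R. Stelzer, Quasi maximum likelihood estimation for strongly mixing state space models and multivariate L\'evy-driven CARMA processes, arXiv:1210.7447.

\bibitem{So} E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, J. Nonlinear Sci. 12 (2002), 553--583.

\bibitem{TFS} A. Tank, E. Fox and A. Shojaie, Identifiability and estimation of structural vector autoregressive models for subsampled and mixed frequency time series, arXiv:1704.02519.

\end{thebibliography}

\end{document}
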